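\documentclass[11pt]{article}
\usepackage{times,amsthm,amsmath,amssymb}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Aapp}{\mathcal{A}_{app}}
\newcommand{\lLR}{\mathit{logLR}_n}
\newcommand{\eps}{\epsilon}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Optimal detection of a small spatial cluster\\ when the known baseline intensity is arbitrary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of a cluster in a Poisson process or in a density, relative to a known baseline that need not be homogeneous, smooth or of product form. On the line a continuous baseline can be transformed away. This is not possible for discs in the plane, yet we show that the main conclusions survive. The likelihood ratio scan over discs, with the univariate penalty, is tight under the null hypothesis uniformly over all baselines and sample sizes. For clusters whose probability tends to zero and whose expected count tends to infinity, the minimax risk is asymptotically the same for all baselines that give no mass to circles, and a sparse Bonferroni scan attains it.

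In the same regime we find the sharp constant of the detection boundary, in the worst case over baselines, for every class of windows. It equals the exponent of the shallow-cell complexity of the class. It is $2$ for axis-parallel rectangles, ellipses and space-time cylinders, and $\lceil d/2\rceil$ for balls in $\R^d$. Among the similarity invariant classes of convex bodies in dimension at least two, the discs in the plane have constant $1$ and every other class has constant at least $2$.
\end{abstract}

\section{Introduction and overview of results}\label{intro}

Suppose we observe a Poisson process on a space $\mathcal X$ with intensity $\lambda(1+(r-1)1_A)\,dF_0$. The baseline $F_0$ is a known probability measure, for example the distribution of the population at risk for a disease. The factor $\lambda>0$, the relative risk $r\ge1$ and the cluster $A$ are unknown, and $A$ belongs to a given class $\cA$ of windows. Conditional on their number $n$, the observations $X_1,\dots,X_n$ are i.i.d. from
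\begin{equation}\label{model}
dF_{r,A}=\frac{1+(r-1)1_A}{1+(r-1)F_0(A)}\,dF_0 ,
\end{equation}
and we test $H_0: r=1$ against $r>1$. This is the setting of Loader (1991) and of Kulldorff (1997), whose scan over discs is a standard tool in spatial epidemiology. Throughout we write
\begin{gather*}
p=F_0(A),\qquad q=F_{r,A}(A)=\frac{rp}{1+(r-1)p},\qquad L=\log\frac1p,\\
K=nq\log\frac qp+n(1-q)\log\frac{1-q}{1-p}.
\end{gather*}
Thus $K$ is the Kullback--Leibler information in the sample.

Rivera and Walther (2013) treat intervals on the line. They penalize the square root of the log likelihood ratio, adapting an idea of D\"umbgen and Spokoiny (2001), and they justify the penalty by a union bound over a sparse set of intervals. For small $p$ and $r$ near one, their detection boundary is to first order $K=L$. The baseline does not enter, since the probability integral transform makes it uniform and maps intervals to intervals.

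In higher dimensions no such transform preserves the windows, and the sharp results known to us assume a regular baseline. Arias-Castro et al.\ (2005), Sharpnack and Arias-Castro (2016) and Datta and Sen (2021) work on a lattice or in homogeneous white noise. Arias-Castro et al.\ (2011) use evenly spread sensors, and Walther (2010) uses rectangles with a product baseline. Under such assumptions discs and rectangles behave like intervals. For general classes, Addario-Berry et al.\ (2010) give upper bounds in terms of the VC dimension. K\"onig et al.\ (2020) use a packing exponent in the penalty and show that its generic substitute, the VC dimension, loses power. But populations concentrate in towns and along roads and coasts. We therefore ask what the detection boundary is when nothing is assumed about $F_0$.

Our first result is that for discs in the plane the boundary is still $K=L$. The univariate penalty is valid for every baseline (Theorem~\ref{null}). When $p\to0$, $q\le\frac12$ and $nq\to\infty$, the minimax risk has one and the same normal approximation for all baselines that give no mass to circles (Theorem~\ref{plane}). The VC dimension of the discs is $3$, so a penalty based on it would ask for three times as many observations.

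Our second result answers the question for every class $\cA$, in the regime $q\to0$, $nq\to\infty$. Let $\kappa$ be the exponent with which the number of subsets of bounded size that $\cA$ can cut out of $m$ points grows in $m$. If $K\ge cL$ with $c>\kappa$, then detection is possible for all baselines. If $K\le cL$ with $c<\kappa$, then all tests are powerless for a suitable sequence of baselines and cluster sizes (Theorem~\ref{general}). Since $K$ is proportional to $n$, the number $\kappa$ is the factor by which an unfavorable baseline can multiply the sample size needed on the line.

In Section~\ref{geometry} we compute $\kappa$ for the windows in common use. We also show that the discs are exceptional: every other similarity invariant class of convex bodies, in any dimension $d\ge2$, has $\kappa\ge2$ (Theorem~\ref{rigid}).

The count of small subsets is known in computational geometry as the shallow-cell complexity, see Chan et al.\ (2012). From that field we use the bound of Clarkson and Shor (1989) for half-spaces and the shallow packing lemma of Dutta et al.\ (2016) and Mustafa (2016). Packing numbers alone do not give a lower bound for detection, because overlapping clusters may be found through their common parts. The main step for Theorem~\ref{general} is to construct a baseline under which no part of a cluster is appreciably easier to find than the whole.

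\section{The penalized scan}\label{scan}

Let $F_n$ be the empirical measure. For a window $B$ and a given $r$, the log likelihood ratio in (\ref{model}) is
$$
\Lambda(B):=nF_n(B)\log r-n\log\bigl(1+(r-1)F_0(B)\bigr).
$$
Its supremum over $r\ge1$ is $\lLR(B):=\lLR(F_0(B),F_n(B))$, where
$$
\lLR(a,b):=nb\log\frac ba+n(1-b)\log\frac{1-b}{1-a}\quad\text{if } b>a,
$$
and $\lLR(a,b):=0$ otherwise. We assume that points are measurable and impose the customary measurability conditions on suprema over $\cA$.

A \emph{trace} of $\cA$ on a finite set $S\subset\mathcal X$ is a set $A\cap S$ with $A\in\cA$. Let $\psi(m,k)$ be the largest number of traces with at most $k$ elements on a set with at most $m$ elements. The \emph{exponent} of $\cA$ is
$$
\kappa:=\sup_{k\ge1}\ \limsup_{m\to\infty}\frac{\log\psi(m,k)}{\log m}.
$$
By Sauer's lemma $\kappa$ is at most the VC dimension. If the VC dimension is infinite, then $\psi(m,k)\ge\binom mk$ and $\kappa=\infty$. For the finer results we assume that $0<\kappa<\infty$ and that for some constant $C_0$
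\begin{equation}\label{poly}
\psi(m,k)\le C_0\,m^{\kappa}k^{C_0}\qquad\text{for all } m,k\ge1 .
\end{equation}
The discs in the plane satisfy (\ref{poly}) with $\kappa=1$, see Proposition~\ref{table}. Define the \emph{penalized scan}
$$
P_n:=\sup_{A\in\cA:\ 0<F_0(A)\le1/2}\Bigl(\sqrt{2\lLR(A)}-\sqrt{2\kappa\log\frac{e}{F_0(A)}}\Bigr).
$$

\begin{Theorem}\label{null}
Assume (\ref{poly}). There is a constant $C$, depending only on $\kappa$ and $C_0$, such that under $H_0$
$$
\Pb(P_n>x)\le Ce^{-x^2/4}\qquad\text{for every baseline $F_0$, every $n$ and every $x\ge0$.}
$$
\end{Theorem}

The baseline may be singular or discrete. The windows need not contain a minimal number of observations. This is possible because the penalty uses $F_0(A)$, whereas Theorem~1 of Rivera and Walther (2013) uses the empirical measure and requires about $\log n$ observations per window.

The critical value $x_\alpha$ of $P_n$ can be simulated from $F_0$, and Theorem~\ref{null} bounds it uniformly. Under (\ref{model}), $\Lambda(A)$ has mean $K$ and variance at most $(2+\log r)K$, see Lemma~\ref{moments}. So Chebyshev's inequality shows for $p\le\frac12$ and $b>0$ that the power is at least $1-2/b^2$ whenever
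\begin{equation}\label{power}
\sqrt{2K}\ \ge\ \sqrt{2\kappa\log(e/p)}+\max(x_\alpha,0)+b\sqrt{2+\log r}.
\end{equation}

\section{The condensed scan}\label{condensed}

A sparse set of windows removes the need to simulate critical values. Draw control points $Y_1,Y_2,\dots$ i.i.d.\ from $F_0$, independently of the data. For $\ell\ge1$ let $\Aapp(\ell)$ contain one window for each trace with at most $2\ell^2$ elements on the first $\ell^22^\ell$ control points. Put
\begin{equation}\label{Sn}
S_n:=\sup_{\ell\ge1}\ \max_{B\in\Aapp(\ell)}\Bigl(\lLR(B)-\log\bigl(\ell(\ell+1)\,\#\Aapp(\ell)\bigr)\Bigr).
\end{equation}
The \emph{condensed scan} rejects if $S_n>\log(1/\alpha)$. It is a Bonferroni scan in the sense of Walther and Perry (2022), with control points in place of a grid.

We call a sequence of triples $(n,p,r)$ with $r>1$ \emph{regular} if
$$
p\to0,\qquad q\le\tfrac12,\qquad nq\to\infty .
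$$
The relative risk may tend to one or to infinity, and the expected count $nq$ may grow arbitrarily slowly. Write $\sigma^2:=nq(1-q)\log^2r$ and let $\Phi$ be the standard normal cdf.

\begin{Proposition}\label{cond}
The condensed scan has level $\alpha$ for every $F_0$ and $n$. Assume (\ref{poly}) and fix $\alpha\in(0,1)$. Then along every regular sequence its power is at least
$$
\Phi\Bigl(\frac{K-\kappa L}{\sigma}\Bigr)-o(1),
$$
uniformly over all baselines $F_0$ and all $A\in\cA$ with $F_0(A)=p$.
\end{Proposition}

For discs $\psi(m,k)=O(mk^2)$, so $\#\Aapp(\ell)=O(\ell^62^\ell)$. If $p\ge1/n$, then the proof uses only $\ell\le\log_2n$, so $O(n\log^6n)$ discs suffice for any baseline.

\section{Optimality}\label{optimality}

We compare with all tests $\phi$, including randomized tests and tests that know $p$ and $r$. The minimax risk is
$$
R(F_0):=\inf_\phi\Bigl(\Ex_0\phi+\sup_{A\in\cA:\,F_0(A)=p}\Ex_{r,A}(1-\phi)\Bigr),
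$$
where an empty supremum is zero.

\begin{Theorem}\label{plane}
Let $\cA$ be the class of closed discs in $\R^2$. Along every regular sequence,
$$
\sup_{F_0}\ \Bigl|R(F_0)-\Phi\Bigl(\frac{L-K}{\sigma}\Bigr)\Bigr|\ \to\ 0 ,
$$
where the supremum is over all baselines that give mass zero to every circle. The condensed scan attains this risk if its level tends to zero sufficiently slowly.
\end{Theorem}

The theorem covers every baseline with a density, and the baseline may change with $n$. Thus the shape of such a population asymptotically makes circular clusters neither harder nor easier to detect. For other classes the baseline can matter, and the exponent says by how much.

\begin{Theorem}\label{general}
Let $\cA$ be any nonempty class of measurable sets, with exponent $\kappa\in[0,\infty]$.
\begin{itemize}
\item[(a)] If $c>\kappa$, then $\sup_{F_0}R(F_0)\to0$ along every regular sequence with $K\ge cL$. The supremum is over all baselines.
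\item[(b)] If $0<c<\kappa$, then there are finitely supported baselines $F_{0,j}$ and numbers $p_j\to0$ such that $R(F_{0,j})\to1$ along every regular sequence $(n_j,p_j,r_j)$ with $q\to0$ and $K\le cL$.
\end{itemize}
\end{Theorem}

The test in (a) has the form (\ref{Sn}) and does not use $p$ or $r$. Taking $r=2$ in (b) and comparing with (\ref{power}) shows that Theorem~\ref{null} fails if $\kappa$ is replaced by a smaller number in the penalty.

For the classes in the next section, the baselines in (b) can be given smooth densities. The proof uses finitely many windows for each $j$, and these can be enlarged so that no atom lies on a boundary. Spreading each atom over a small ball then leaves the testing problem for those windows unchanged.

\section{The exponents of geometric classes}\label{geometry}

All windows in this section are closed.

\begin{Proposition}\label{table}
Let $d\ge2$. The following classes satisfy (\ref{poly}) and have these exponents:
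\begin{center}
\begin{tabular}{l|c}
class & $\kappa$\\ \hline
discs in $\R^2$ & $1$\\
ellipses in $\R^2$ & $2$\\
space-time cylinders (disc $\times$ interval) & $2$\\
half-spaces in $\R^d$ & $\lfloor d/2\rfloor$\\
balls in $\R^d$ & $\lceil d/2\rceil$\\
axis-parallel boxes in $\R^d$ & $d$
\end{tabular}
\end{center}
\end{Proposition}

The counts behind this table are essentially known. Theorem~\ref{general} turns them into sharp detection constants. An unfavorable baseline can be quite simple: for axis-parallel rectangles, a population spread uniformly along two parallel diagonal roads already doubles the required sample size, see Section~\ref{tableproof}.

A convex body is a compact convex set with nonempty interior. We call a class \emph{similarity invariant} if it is closed under translations, rotations and dilations. This is the natural requirement when the position, orientation and size of the cluster are unknown.

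\begin{Theorem}\label{rigid}
Let $\cA$ be a nonempty similarity invariant class of convex bodies in $\R^d$, $d\ge2$. If $d=2$ and $\cA$ is the class of discs, then $\kappa=1$. In every other case $\kappa\ge2$.
\end{Theorem}

So the worst case constant jumps from $1$ to at least $2$ under an arbitrarily small convex deformation of the disc. Rotations are essential here, since ellipses of fixed shape and orientation are an affine image of the discs.

\section{Proofs}\label{proofs}

We write $C$ for constants that may change from line to line. They never depend on $F_0,n,p$ or $r$. For $\ell\ge1$ put
$$\cA_\ell:=\{A\in\cA:\ 2^{-\ell-1}<F_0(A)\le2^{-\ell}\}.$$

\subsection{Preliminary results}

\noindent{\bf 1.} If $N$ is binomial$(n,a)$, or hypergeometric with $n$ draws and success fraction $a$, then
\begin{equation}\label{hoeff}
\Pb(N\ge nb)\le\exp(-\lLR(a,b)),
\end{equation}
see Hoeffding (1963, Theorems 1 and 4). As noted by Rivera and Walther (2013), this gives $\Pb_0(\lLR(B)>u)\le e^{-u}$ for a fixed window $B$ and $u\ge0$.

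\medskip\noindent{\bf 2.} Let $\mathcal B$ have VC dimension at most $V$, where $V\geq 1$, and let $\beta,\nu,\eta\in(0,\frac12]$. Li, Long and Srinivasan (2001) prove for a universal $C$: if $n\ge C\beta^{-2}\nu^{-1}(V\log\frac1\nu+\log\frac1\eta)$, then with probability at least $1-\eta$ an i.i.d.\ sample from $F_0$ satisfies
\begin{equation}\label{LLS}
|F_n(B)-F_0(B)|\le\beta\bigl(F_n(B)+F_0(B)+\nu\bigr)\qquad\text{for all }B\in\mathcal B .
\end{equation}
On this event $F_0(B)\le\nu$ implies $|F_n(B)-F_0(B)|\le6\beta\nu$, and $F_n(B)=0$ implies $F_0(B)\le\nu$. We apply this to differences and symmetric differences of two windows. Their VC dimension is bounded in terms of that of $\cA$.

\medskip
The first lemma is a version of the shallow packing lemma. We include a proof in order to cover arbitrary probability measures.

\begin{Lemma}\label{pack}
Let $\cA$ have VC dimension at most $V$, where $V\ge1$. Let $\mathcal P\subset\cA$ satisfy $F_0(A)\le\delta$ for all $A\in\mathcal P$ and $F_0(A\triangle B)>\nu$ for all distinct $A,B\in\mathcal P$. Then $\#\mathcal P\le2\psi(m,4m\delta)$, where $m=\lceil16V/\nu\rceil$.
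\end{Lemma}

\noindent{\bf Proof:} We may take $\mathcal P$ finite. Draw $m$ points i.i.d.\ from $F_0$. The one-inclusion rule of Haussler, Littlestone and Warmuth (1994) computes from these points and the trace of $A\in\mathcal P$ a set $\hat A$ with $\Ex F_0(\hat A\triangle A)\le2V/(m+1)\le\nu/8$. Call $A$ good if $F_0(\hat A\triangle A)\le\nu/2$ and its trace has at most $4m\delta$ elements. By Markov's inequality each condition fails with probability at most $\frac14$. Hence for some sample at least half of $\mathcal P$ is good. Two good sets with the same trace have the same $\hat A$ and are within distance $\nu$, so they are equal. \hfill$\Box$

\begin{Lemma}\label{moments}
Let $r>1$ and $h(r):=r\log r-r+1$. Under $F_{r,A}$, $\Lambda(A)$ has mean $K$ and variance $\sigma^2$. Moreover:
\begin{itemize}
\item[(i)] $r\log^2r\le(2+\log r)h(r)$, \ $nph(r)\le K/(1-q)^2$, \ and \ $\sigma^2\le(2+\log r)K$.
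\item[(ii)] If $q\le\frac12$, then $\sqrt{2K}\le\sigma\le\sqrt{2K}+K\sqrt{2/(nq)}$.
\item[(iii)] If $q\le\frac12$ and $F_0(A\triangle B)\le\eps p$, then $\Lambda(A)-\Lambda(B)$ has mean at most $2\eps K$ and variance at most $2\eps\sigma^2$.
\end{itemize}
\end{Lemma}

\noindent{\bf Proof:} Put $Z:=1+(r-1)p=(1-p)/(1-q)$ and $t:=\log r$. The first claim holds because $nF_n(A)$ is binomial$(n,q)$.

We have $h(r)=\int_0^t\theta e^\theta d\theta$. The derivative of $t^2e^t/(2+t)$ is $te^t(t^2+3t+4)/(2+t)^2\le te^t$, which gives the first inequality in (i). Let $q_\theta$ be the value of $q$ at $r=e^\theta$. Differentiation shows $K=n\int_0^t\theta\,q_\theta(1-q_\theta)\,d\theta$. Since $q_\theta(1-q_\theta)\ge p(1-p)e^\theta/Z^2$ on $[0,t]$,
\begin{equation}\label{Klow}
K\ge np(1-q)h(r)/Z .
\end{equation}
The rest of (i) follows from $Z\le1/(1-q)$ and $\sigma^2=np(1-q)r\log^2r/Z$.

If $q\le\frac12$, then $q_\theta(1-q_\theta)$ increases on $[0,t]$, so $K\le\sigma^2/2$. Also $\log r\le\sigma\sqrt{2/(nq)}$, so (i) gives $\sigma^2\le2K+\sigma K\sqrt{2/(nq)}$. This proves (ii).

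For (iii) put $a=F_0(A\setminus B)$ and $b=F_0(B\setminus A)$. The mean equals
$$
n\,\frac{ra-b}{Z}\log r+n\log\Bigl(1+\frac{(r-1)(b-a)}{Z}\Bigr)\le\frac nZ\bigl(a\,h(r)+b\,(r-1-\log r)\bigr).
$$
Since $r-1-\log r\le h(r)$, this is at most $2\eps K$ by (\ref{Klow}). The variance is at most $nF_{r,A}(A\triangle B)\log^2r\le\eps nq\log^2r\le2\eps\sigma^2$. \hfill$\Box$

\medskip
The next lemma symmetrizes with a large second sample, a device used by Devroye (1982) and by Koml\'os et al.\ (1992).

\begin{Lemma}\label{ghost}
Let $1\le k\le n$ and $0<a<k/n$. Under $H_0$, the probability that some $A\in\cA$ with $F_0(A)\le a$ contains exactly $k$ observations is at most
$$2e\,\psi(4k^2/a,\,6k^2)\exp(-\lLR(a,k/n)).$$
\end{Lemma}

\noindent{\bf Proof:} Extend the sample to size $M:=n+\lceil k(k+1)/a\rceil$ and put $j:=Ma+k+1$. Then $Ma\le(k+1)^2$, so $M\le4k^2/a$ and $j\le6k^2$. Also $j/M\le a(1+1/k)$.

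Suppose the event occurs, with witness $A$. The median of a binomial exceeds its mean by at most one. So with conditional probability at least $\frac12$ the index set $I_A:=\{i\le M:X_i\in A\}$ has at most $j$ elements. It therefore suffices to bound twice the probability that some $I_A$ with at most $j$ elements contains $k$ of the first $n$ indices.

Condition on the $M$ points up to their order. There are at most $\psi(M,j)$ index sets of this size. By (\ref{hoeff}), each has probability at most $\exp(-\lLR(a(1+1/k),k/n))$. Since $\partial\lLR(a,k/n)/\partial a\ge-k/a$, this is at most $e\cdot\exp(-\lLR(a,k/n))$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{null}}

The VC dimension $V$ satisfies $2^V\le\psi(V,V)$, so (\ref{poly}) bounds it in terms of $\kappa$ and $C_0$. We may assume that $x$ exceeds a large constant. Fix $\ell$ and put $\delta=2^{-\ell}$, $s_\ell=\sqrt{2\kappa\log(e/\delta)}$ and $t=x+s_\ell$. We will show
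\begin{equation}\label{block}
\Pb\bigl(\lLR(A)>t^2/2\text{ for some }A\in\cA_\ell\bigr)\le Ct^C\delta^{-\kappa}e^{-t^2/2}.
\end{equation}
The penalty is at least $s_\ell$ on $\cA_\ell$. Hence (\ref{block}) gives
$$
\Pb(P_n>x)\le Ce^{-x^2/2}\sum_{\ell\ge1}(x+s_\ell)^Ce^{-xs_\ell}\le Ce^{-x^2/4}.
$$

\noindent{\bf Proof of (\ref{block}) if $n\delta\le t^7$:} For $1\le k\le n$ let $a_k$ be the supremum of those $a\in(\delta/2,\delta]$ with $\lLR(a,k/n)>t^2/2$. Omit $k$ if there is no such $a$. On the event in (\ref{block}) there is a $k$ and a window of mass at most $a_k$ with exactly $k$ observations. By Lemma~\ref{ghost} and (\ref{poly}) the probability is at most
$$
C\delta^{-\kappa}\sum_kk^C\exp(-\lLR(a_k,k/n)).
$$
We always have $\lLR(a_k,k/n)\ge t^2/2$. For $k>k_0:=e^2n\delta+t^2/2$ we also have $\lLR(a_k,k/n)\ge k\log\frac{k}{n\delta}-k\ge k$. So the sum is at most $Ck_0^Ce^{-t^2/2}$, and $k_0\le Ct^7$.

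\medskip\noindent{\bf Proof of (\ref{block}) if $n\delta>t^7$:} Put
$$
T(A):=\frac{\sqrt n\,(F_n(A)-F_0(A))}{\sqrt{F_0(A)(1-F_0(A))}} .
$$
Let $A\in\cA_\ell$ satisfy $\lLR(A)>t^2/2$. We claim that $T(A)\ge t-2/t$. We may suppose $T(A)\le t$. Write $a=F_0(A)$ and $y=F_n(A)-a$, so $0<y\le t/\sqrt n\le t^{-2}$. By Taylor's theorem there is $\xi\in[a,a+y]$ with
$$
t^2<2\lLR(A)=\frac{ny^2}{\xi(1-\xi)}\le\frac{ny^2}{a(1-a-y)}\le\frac{T(A)^2}{1-2y}.
$$
Hence $T(A)^2>t^2-2$, which proves the claim.

Put $\nu:=\delta/t^4$. Let $\mathcal P$ be a maximal subset of $\cA_\ell$ with $F_0(A\triangle B)>\nu$ for distinct members. By Lemma~\ref{pack} and (\ref{poly}), $\#\mathcal P\le Ct^C\delta^{-\kappa}$.

We have $\log(1/\nu)\le Ct^2$ and $n\nu>t^3$. So (\ref{LLS}) applies with $\eta=e^{-t^2}$ and $\beta=Ct/\sqrt{n\nu}\le\frac12$. Outside an event of probability $e^{-t^2}$, all windows $A,B$ with $F_0(A\triangle B)\le\nu$ therefore satisfy
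$$
|(F_n-F_0)(A)-(F_n-F_0)(B)|\le12\beta\nu\le Ct^{-1}\sqrt{\delta/n}.
$$
For such $A,B\in\cA_\ell$ the denominators of $T(A)$ and $T(B)$ are at least $\sqrt\delta/2$, and their ratio is $1+O(t^{-4})$. So off the exceptional event, the event in (\ref{block}) implies $T(B)\ge t-C/t$ for some $B\in\mathcal P$. Since $nF_0(B)(1-F_0(B))\ge t^7/4$, Bernstein's inequality gives
$$
\Pb\bigl(T(B)\ge t-C/t\bigr)\le\exp\Bigl(-\frac{(t-C/t)^2}{2(1+t^{-2})}\Bigr)\le Ce^{-t^2/2}.
$$
The union bound over $\mathcal P$ yields (\ref{block}). \hfill$\Box$

\subsection{Proof of Proposition~\ref{cond}}

Given the control points, (\ref{hoeff}) bounds the level by $\sum_\ell\alpha/(\ell(\ell+1))=\alpha$.

For the power take any sequence of baselines and clusters, and define $\ell$ by $A\in\cA_\ell$. Then $\ell\log2\le L<(\ell+1)\log2$, so $\ell\to\infty$. Consider the first $\ell^22^\ell$ control points. With probability tending to one, $A$ contains at most $2\ell^2$ of them, by Chebyshev's inequality. Also with probability tending to one, every symmetric difference of two windows that contains none of them has mass at most $C2^{-\ell}/\ell$. This follows from (\ref{LLS}) with $\beta=\frac12$ and $\eta=1/\ell$.

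Condition on control points with both properties. Then some $B\in\Aapp(\ell)$ has the same trace as $A$, and $F_0(A\triangle B)\le\eps p$ with $\eps=C/L$. By (\ref{poly}) and $\lLR(B)\ge\Lambda(B)$, the test rejects if $\Lambda(B)>\kappa L+C\log L$.

Put $z=(K-\kappa L)/\sigma$. By passing to subsequences it suffices to treat two cases. If $K\le\kappa L/2$, then $\sigma=o(L)$ by Lemma~\ref{moments}(ii). So $z\to-\infty$ and there is nothing to prove.

If $K>\kappa L/2$, then $\sigma\ge\sqrt{\kappa L}$. The standardized binomial $W=(\Lambda(A)-K)/\sigma$ is asymptotically standard normal, because $nq(1-q)\to\infty$. Lemma~\ref{moments}(iii) gives
$$
\frac{\Lambda(B)-\kappa L-C\log L}{\sigma}\ \ge\ W+(1-2\eps)z-\frac{2\eps\kappa L+C\log L}{\sigma}+o_p(1).
$$
The last fraction tends to zero, and $\Phi((1-2\eps)z)-\Phi(z)\to0$ uniformly in $z$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{plane}}

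Propositions~\ref{cond} and~\ref{table} give $R(F_0)\le\alpha+\Phi((L-K)/\sigma)+o(1)$ for each fixed $\alpha$, uniformly in $F_0$. It remains to prove the lower bound.

Take a bounded set $S$ with $F_0(S)\ge\frac12$. Since circles, and hence points, have mass zero, every $x\in S$ is the center of a disc of mass exactly $p$. The radii are bounded. By the Besicovitch covering theorem (Mattila 1995, Theorem 2.7), $S$ is covered by a universal number of countable subfamilies, each consisting of disjoint discs. So there are disjoint discs $A_1,\dots,A_N$ of mass $p$ with $1/(Cp)\le N\le1/p$.

We use the truncated second moment method, see e.g.\ Ingster and Suslina (2003). Put $\tau:=N/L$ and $U:=N^{-1}\sum_i\min(e^{\Lambda(A_i)},\tau)$. Averaging the type II error over the $A_i$ and using $\Ex_0U\le1$ gives
$$
R(F_0)\ge\Ex_0\min(1,U)\ge\Ex_0U-\sqrt{\mathrm{Var}_0U}.
$$
The summands of $U$ are increasing functions of different cells of a multinomial vector, so their covariances are nonpositive. Hence $\mathrm{Var}_0U\le\tau/N=1/L$. By a change of measure,
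$$
\Ex_0U\ge\Pb_{r,A_1}\bigl(\Lambda(A_1)\le\log\tau\bigr),\qquad\log\tau=L-O(\log L).
$$
If $K>L/2$, then $\sigma\ge\sqrt L$, and the central limit theorem shows that this probability is $\Phi((L-K)/\sigma)+o(1)$. If $K\le L/2$, then $\sigma=o(L)$ and the probability tends to one. None of these bounds depends on $F_0$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{general}}

{\bf Proof of (a):} Since $\kappa<\infty$, the VC dimension is finite. Fix $\eps>0$ with $(1-2\eps)c>\kappa+2\eps$. In (\ref{Sn}) replace $\Aapp(\ell)$ by a maximal subset of $\cA_\ell$ with $F_0(A\triangle B)>\eps2^{-\ell-1}$ for distinct members. By Lemma~\ref{pack} its cardinality is at most $2\psi(C2^\ell/\eps,C/\eps)$. The second argument does not depend on $\ell$. So the cardinality is at most $2^{\ell(\kappa+\eps)}$ for large $\ell$, uniformly in $F_0$.

The resulting test has level $\alpha$. For $A\in\cA_\ell$ it contains a window $B$ with $F_0(A\triangle B)\le\eps p$, and for large $L$ it rejects if $\Lambda(B)>(\kappa+2\eps)L$. By Lemma~\ref{moments}, $\Lambda(B)$ has mean at least $(1-2\eps)K$ and standard deviation at most $2\sigma=o(K)$. So the power tends to one uniformly. Since $\alpha$ is arbitrary, (a) follows.

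\medskip\noindent{\bf Proof of (b):} Choose $\eta>0$ with $c+3\eta<\kappa$.

\emph{Step 1: a regular tree of traces.} By the definition of $\kappa$ there is a $k\ge1$ such that for infinitely many $m$, some set $S$ of at most $m$ points carries at least $m^{c+3\eta}$ traces with exactly $k$ elements. All limits below are along these $m$.

Since $\#S\to\infty$, some point $x_0\in S$ lies in at most half of these traces. Discard those that contain it. A random coloring shows that $S\setminus\{x_0\}$ has a partition $V_1,\dots,V_k$ for which a fraction at least $k!/k^k$ of the remaining traces has one point in each part. Write these traces as sequences $v=(v_1,\dots,v_k)$ with $v_i\in V_i$. They are the leaves of a tree whose nodes at depth $i$ are the prefixes $(v_1,\dots,v_i)$.

We prune the tree for $i=k,k-1,\dots,1$ in turn. At stage $i$ all nodes at depth $i$ have equally many leaves below them. Group the nodes at depth $i-1$ by the power of two $D$ for which their number of children lies in $[D,2D)$. Keep the group with the most leaves, call its value $D_i$, and keep exactly $D_i$ children of each of its nodes. Remove all nodes that are left without leaves. Each stage divides the number of leaves by at most $2(1+\log_2m)$. So the final set $E$ of leaves satisfies $\#E=\prod_iD_i\ge m^{c+2\eta}$ for large $m$. If $v$ is uniform on $E$, then
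\begin{equation}\label{spread}
\Pb(v_i=x\mid v_1,\dots,v_{i-1})\le1/D_i\qquad\text{for every }x .
\end{equation}

\emph{Step 2: the baseline.} Put $p:=1/m$, so $L=\log m$. Let
$$
G:=\{i:\log D_i\ge\eta L/k\},\qquad H:=\sum_{i\in G}\log D_i,\qquad w_i:=\frac{\log D_i}{H}\quad(i\in G).
$$
Then $(c+\eta)L\le H\le kL$ and $w_i\ge\eta/k^2$. Let $F_0$ give mass $w_ip$ to each point of $V_i$, $i\in G$, and the remaining mass to $x_0$. A window with trace $v\in E$ then has mass exactly $p$. Thus each point of the cluster carries a share of the signal proportional to the information $\log D_i$ needed to specify it from the previous points.

\emph{Step 3: no test has power.} Let $\lambda:=n+n^{2/3}$. Consider independent Poisson counts $N_x$ with means $\lambda F_0(\{x\})$ under the null hypothesis. Under the alternative $v$, the means at $v_1,\dots,v_k$ are multiplied by $r$. Under each hypothesis the total count is at least $n$ with probability tending to one, and on that event $n$ randomly selected points form a sample from (\ref{model}). It therefore suffices to show that the likelihood ratio for uniform $v\in E$,
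$$
\frac1{\#E}\sum_{v\in E}\prod_{i\in G}W_{v_i},\qquad W_x:=r^{N_x}e^{-(r-1)\lambda F_0(\{x\})},
$$
tends to one in $L^1(\Pb_0)$.

Let $i\in G$. Under the alternative $v$, $\log W_{v_i}$ has mean $\mu_i=\lambda pw_ih(r)$ and variance $\sigma_i^2=\lambda pw_ir\log^2r$. By Lemma~\ref{moments}(i), $q\to0$ and $K\le cL$,
$$
\mu_i\le(1+o(1))\,w_i\,cL\le(1+o(1))\,\frac{c}{c+\eta}\log D_i .
$$
The same lemma gives $\sigma_i^2\le2\mu_i+\mu_i\sigma_i/\sqrt{\lambda pw_ir}$. Since $\lambda pw_ir\ge w_inq\to\infty$, it follows that $\sigma_i=o(\log D_i)$. Put $\tau_i:=D_i/L$, so $\log\tau_i=(1-o(1))\log D_i$. For $x\in V_i$ let $\tilde W_x:=W_x1(W_x\le\tau_i)$. A change of measure and Chebyshev's inequality give $\Ex_0\tilde W_x\to1$. Also $\Ex_0\tilde W_x\le1$ and $\Ex_0\tilde W_x^2\le\tau_i$.

Let $U$ be the above likelihood ratio with $\tilde W$ in place of $W$. Then $\Ex_0U\to1$. For independent uniform $v,v'\in E$,
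$$
\Ex_0U^2\le\Ex\prod_{i\in G}\bigl(1+\tau_i1(v_i=v_i')\bigr)\le\prod_{i\in G}\Bigl(1+\frac{\tau_i}{D_i}\Bigr)\le\Bigl(1+\frac1L\Bigr)^k\to1 .
$$
For the second inequality fix $v'$ and integrate out $v_k,\dots,v_1$ in turn, using (\ref{spread}). Hence $U\to1$ in $L^2(\Pb_0)$. The likelihood ratio is at least $U$ and has mean one, so it tends to one in $L^1(\Pb_0)$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{table}}\label{tableproof}

{\bf Upper bounds.} For half-spaces in $\R^D$, Clarkson and Shor (1989) prove
$$\psi(m,k)=O\bigl(m^{\lfloor D/2\rfloor}k^{\lceil D/2\rceil}\bigr).$$
General position is no restriction, since a trace can be realized with no point on the boundary and then survives small perturbations.

The map $x\mapsto(x,|x|^2)$ turns balls into half-spaces with $D=d+1$. The five monomials of degree one and two do the same for ellipses with $D=5$. For boxes we use a device from Pach and Tardos (2013). On a finite set replace each coordinate by its integer rank $\rho_i$, with equal ranks for ties, and put $M=2d+1$. For integers $a_i,b_i$ we have $a_i\le\rho_i\le b_i$ for all $i$ exactly when
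$$\sum_{i=1}^d\bigl(M^{\rho_i-b_i}+M^{a_i-\rho_i}\bigr)\le2d .$$
This is a half-space in the $D=2d$ variables $M^{\pm\rho_i}$.

For cylinders (see Funke and Weitbrecht (2020) for a related count) lift the spatial locations to $\R^3$ as above. We may assume that the times are distinct and that no four lifted points are coplanar. A trace $T$ with $\#T\le k$ is cut by a half-space from the set $S_J$ of points with times in an interval $J$. The case $\#S_J\le3$ gives $O(m)$ traces. Otherwise the affine functions that are nonnegative on $T$ and nonpositive on $S_J\setminus T$ form a pointed cone. An extreme ray gives an open half-space $H$ whose boundary contains three points of $S_J$, such that $T$ consists of $H\cap S_J$ and some of these three points.

Let $x$ and $z$ be the earliest and the latest of the three. Given $x,z$, project the points with intermediate times along the line $xz$ to vectors in a plane. Then $H$ becomes an open half-plane through the origin that has one vector on its boundary and contains at most $k$ vectors. There are at most $4k+2$ such half-planes. Indeed, fix one of them. The vectors inside it bound at most $2k$ half-planes. The others are linearly ordered by angle, and for each of the two sides at most $k+1$ of them qualify. Finally, given $H$, the set $H\cap S_J$ is determined by its numbers of points before and after $x$. Altogether $\psi(m,k)=O(m^2k^3)$.

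\medskip\noindent{\bf Lower bounds.} For half-spaces take $m$ points on the moment curve $(t,\dots,t^d)$. The inequality $\prod_{i\le\lfloor d/2\rfloor}(t-t_i)^2\le0$ selects any $\lfloor d/2\rfloor$ of them.

For balls put $s=\lceil d/2\rceil$. Take $m$ points with $t\in(0,2\pi)$ on the curve $s^{-1/2}(\cos jt,\sin jt)_{j\le s}$, which lies in the unit sphere of $\R^{2s}$. The product $\prod_{i\le s}(1-\cos(t-t_i))$ is the restriction to this curve of an affine function $f$. For small $\eps>0$ the cap $\{f\le\eps\}$ selects exactly $t_1,\dots,t_s$ and avoids the point $t=0$. Stereographic projection from that point maps the cap to a ball in $\R^{2s-1}$, which is a section of a ball in $\R^d$.

Thin ellipses select any two of $m$ points in general position. For boxes take the $d$ segments $\{te_i-(1-t)e_{i+1}:0<t<1\}$, with indices modulo $d$. For $0<s_i\le t_i<1$, the box $\prod_i[s_{i-1}-1,\,t_i]$ meets the $i$th segment exactly in $s_i\le t\le t_i$. So one point can be selected freely from each segment, and $\kappa\ge d$. The sections of cylinders with a plane parallel to the time axis include all axis-parallel rectangles, so cylinders have $\kappa\ge2$. \hfill$\Box$

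\medskip
For $d=2$ the two segments are the roads mentioned in Section~\ref{geometry}. Let $F_0$ be uniform on them and cut $\lfloor1/p\rfloor$ disjoint pieces of mass $p/2$ from each. Step 3 in the proof of Theorem~\ref{general} applies with pieces in place of points, $D_1=D_2=\lfloor1/p\rfloor$ and $w_1=w_2=\frac12$. So part (b) of that theorem holds for this single baseline and every $c<2$.

\subsection{Proof of Theorem~\ref{rigid}}

The discs are covered by Proposition~\ref{table}. Let $d=2$, identify $\R^2$ with $\mathbb C$, and let $Q\in\cA$ be a body that is not a disc. We will find two arcs from which similar copies of $Q$ select any pair of points.

Let $Q_\theta$ be the face of $Q$ with outer normal $e^{i\theta}$. For all but countably many $\theta$ it is a single point $z(\theta)$. Since $Q$ is bounded and contains a disc, there is $\gamma_0\in(0,\pi)$ such that $Q_\theta$ and $Q_{\theta+\gamma}$ are disjoint for all $\theta$ and all $\gamma\in(\gamma_0,\pi)$. For such $\gamma$ and for $x\in Q_\theta$, $y\in Q_{\theta+\gamma}$, put
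$$
\beta:=\arg\frac{y-x}{ie^{i\theta}}\in[0,\gamma].
$$
Let $\Omega$ be the set of all pairs $(\gamma,\beta)$ that arise in this way. For a disc we would always have $\beta=\gamma/2$. We claim that here $\Omega$ has an interior point.

Let $\rho$ be the length measure of $\partial Q$, indexed by the normal direction. Whenever both faces are points,
$$
z(\theta+\gamma)-z(\theta)=\int_\theta^{\theta+\gamma}ie^{iu}\rho(du).
$$
As $Q$ is not a disc, $\rho$ is not uniform, so it has a Fourier coefficient $\hat\rho(j)\ne0$ with $j\ne0$. The function $g(\gamma):=\int_{-\gamma/2}^{\gamma/2}\sin u\,\sin ju\,du$ has derivative $\sin(\gamma/2)\sin(j\gamma/2)$. Hence we can fix $\gamma\in(\gamma_0,\pi)$ with $g(\gamma)\ne0$.

Suppose that for this $\gamma$ the angle $\beta$ were the same for almost all $\theta$. Then $\int_\theta^{\theta+\gamma}\sin(u-\theta-\beta)\rho(du)=0$ for almost all $\theta$. Taking Fourier coefficients in $\theta$ gives
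$$
\hat\rho(l)\int_0^\gamma\sin(u-\beta)e^{ilu}du=0\qquad\text{for all integers } l .
$$
The case $l=0$ forces $\beta=\gamma/2$. For $l=j$ the integral then equals $ie^{ij\gamma/2}g(\gamma)\neq0$, a contradiction.

So there are $\theta_1,\theta_2$ with angles $\beta_1<\beta_2$, such that all four faces involved are points. Faces are upper semicontinuous in the normal direction. Therefore the angles at $\theta_1,\theta_2$ stay close to $\beta_1,\beta_2$ when $\gamma$ is replaced by a nearby $\gamma'$. The set $\{(\theta,x,y):x\in Q_\theta,\ y\in Q_{\theta+\gamma'}\}$ is compact and has nonempty convex fibers over the circle, so it is connected. The angle is continuous on this set and thus takes all intermediate values. Hence $\Omega$ contains an open rectangle, as claimed.

Now let $(\gamma,\beta)$ be an interior point of $\Omega$, and consider the arcs
$$
x(s)=1-e^{is},\qquad y(t)=ie^{i\beta}+e^{i\gamma}-e^{i(\gamma+t)},\qquad |s|,|t|<\eps .
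$$
For small $\eps$ they are disjoint, and
$$\Bigl(\gamma+t-s,\ \arg\frac{y(t)-x(s)}{ie^{is}}\Bigr)\in\Omega\qquad\text{for all }|s|,|t|<\eps .$$
Take $\theta,x,y$ that realize this pair. The orientation preserving similarity that maps $x,y$ to $x(s),y(t)$ rotates by $s-\theta$. It maps $Q$ to a body $Q'\in\cA$ with outer normal $e^{is}$ at $x(s)$ and outer normal $e^{i(\gamma+t)}$ at $y(t)$. For $s'\ne s$,
$$
\mathrm{Re}\bigl((x(s')-x(s))e^{-is}\bigr)=1-\cos(s'-s)>0,
$$
so $x(s')\notin Q'$. Likewise $y(t')\notin Q'$ for $t'\ne t$. Taking $m$ points on each arc gives $\psi(2m,2)\ge m^2$, and so $\kappa\ge2$.

Finally let $d\ge3$ and $Q\in\cA$. If some two-dimensional section of $Q$ is not a disc, then the planar case, applied within that plane, gives $\kappa\ge2$. Otherwise take a longest chord $[x,y]$ of $Q$. Every two-dimensional section through it is a disc with diameter $[x,y]$, and $Q$ is the union of these discs. So $Q$ is symmetric about the midpoint of the chord, which is therefore an interior point. Hence every plane through the chord gives such a disc, and $Q$ is a ball. Then $\cA$ contains all balls, and $\kappa\ge\lceil d/2\rceil\ge2$ by Proposition~\ref{table}. \hfill$\Box$

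\subsection*{References}

\begin{description}
\item[]{\sc Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G.} (2010). On combinatorial testing problems. {\sl Ann. Statist. \textbf{38}}, 3063--3092.
\item[]{\sc Arias-Castro, E., Cand\`es, E.J. and Durand, A.} (2011). Detection of an anomalous cluster in a network. {\sl Ann. Statist. \textbf{39}}, 278--304.
\item[]{\sc Arias-Castro, E., Donoho, D.L. and Huo, X.} (2005). Near-optimal detection of geometric objects by fast multiscale methods. {\sl IEEE Trans. Inform. Theory \textbf{51}}, 2402--2425.
\item[]{\sc Chan, T.M., Grant, E., K\"onemann, J. and Sharpe, M.} (2012). Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. {\sl Proc. SODA 2012}, 1576--1585.
\item[]{\sc Clarkson, K.L. and Shor, P.W.} (1989). Applications of random sampling in computational geometry, II. {\sl Discrete Comput. Geom. \textbf{4}}, 387--421.
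\item[]{\sc Datta, P. and Sen, B.} (2021). Optimal inference with a multidimensional multiscale statistic. {\sl Electron. J. Stat. \textbf{15}}, 5203--5244.
\item[]{\sc Devroye, L.} (1982). Bounds for the uniform deviation of empirical measures. {\sl J. Multivariate Anal. \textbf{12}}, 72--79.
\item[]{\sc D\"umbgen, L. and Spokoiny, V.G.} (2001). Multiscale testing of qualitative hypotheses. {\sl Ann. Statist. \textbf{29}}, 124--152.
\item[]{\sc Dutta, K., Ezra, E. and Ghosh, A.} (2016). Two proofs for shallow packings. {\sl Discrete Comput. Geom. \textbf{56}}, 910--939.
\item[]{\sc Funke, S. and Weitbrecht, F.} (2020). Efficiently computing all Delaunay triangles occurring over all contiguous subsequences. {\sl Proc. ISAAC 2020}.
\item[]{\sc Haussler, D., Littlestone, N. and Warmuth, M.K.} (1994). Predicting $\{0,1\}$-functions on randomly drawn points. {\sl Inform. and Comput. \textbf{115}}, 248--292.
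\item[]{\sc Hoeffding, W.} (1963). Probability inequalities for sums of bounded random variables. {\sl J. Amer. Statist. Assoc. \textbf{58}}, 13--30.
\item[]{\sc Ingster, Yu.I. and Suslina, I.A.} (2003). {\sl Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer, New York.
\item[]{\sc Koml\'os, J., Pach, J. and Woeginger, G.} (1992). Almost tight bounds for $\eps$-nets. {\sl Discrete Comput. Geom. \textbf{7}}, 163--173.
\item[]{\sc K\"onig, C., Munk, A. and Werner, F.} (2020). Multidimensional multiscale scanning in exponential families: limit theory and statistical consequences. {\sl Ann. Statist. \textbf{48}}, 655--678.
\item[]{\sc Kulldorff, M.} (1997). A spatial scan statistic. {\sl Comm. Statist. Theory Methods \textbf{26}}, 1481--1496.
\item[]{\sc Li, Y., Long, P.M. and Srinivasan, A.} (2001). Improved bounds on the sample complexity of learning. {\sl J. Comput. System Sci. \textbf{62}}, 516--527.
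\item[]{\sc Loader, C.R.} (1991). Large-deviation approximations to the distribution of scan statistics. {\sl Adv. Appl. Probab. \textbf{23}}, 751--771.
\item[]{\sc Mattila, P.} (1995). {\sl Geometry of Sets and Measures in Euclidean Spaces.} Cambridge University Press.
\item[]{\sc Mustafa, N.H.} (2016). A simple proof of the shallow packing lemma. {\sl Discrete Comput. Geom. \textbf{55}}, 739--743.
\item[]{\sc Pach, J. and Tardos, G.} (2013). Tight lower bounds for the size of epsilon-nets. {\sl J. Amer. Math. Soc. \textbf{26}}, 645--658.
\item[]{\sc Rivera, C. and Walther, G.} (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. {\sl Scand. J. Stat. \textbf{40}}, 752--769.
\item[]{\sc Sharpnack, J. and Arias-Castro, E.} (2016). Exact asymptotics for the scan statistic and fast alternatives. {\sl Electron. J. Stat. \textbf{10}}, 2641--2684.
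\item[]{\sc Walther, G.} (2010). Optimal and fast detection of spatial clusters with scan statistics. {\sl Ann. Statist. \textbf{38}}, 1010--1033.
\item[]{\sc Walther, G. and Perry, A.} (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. {\sl J. R. Stat. Soc. Ser. B \textbf{84}}, 1608--1639.
\end{description}

\end{document}
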